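# Estimation via energy-penalized principal surfaces under small noise: a sharp resolution threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be an unknown Lipschitz surface in $\mathbb R^d$ whose area equals the Hausdorff measure of its image. We observe $X_i^n=g(U_i^n)+\varepsilon_i^n$, $i=1,\dots,n$, where the $U_i^n$ are independent, unobserved, and have densities bounded below. We fit an $R_n$-Lipschitz surface $f$ by minimizing
$$\frac1n\sum_{i=1}^nV\big(d(X_i^n,\operatorname{Im}f)\big)+\frac{\lambda_n}2\int|Df|^2,\qquad \lambda_n\to0,\quad R_n\to\infty ,$$
for a loss such as $V(x)=x^p$ or $x/(1+x)$. The noise is arbitrary, provided its average loss is $o_P(\lambda_n)$.

Put $\ell_n=\log\min(n,1/\lambda_n)$. If $\log R_n=o(\ell_n^2)$, the area of the fitted surface converges to that of $g$. If $\ell_n^2=o(\log R_n)$, it converges to zero. In the first regime, the fit also recovers the genus, the conformal class and a conformal parametrization of a closed oriented bi-Lipschitz surface. For this, the conformal class must lie in a known compact family, and one must know whether the surface is a sphere. No reach is assumed. The main tool is an extension of Gołąb's semicontinuity theorem to maps of $k$ variables with bounded $k$-energy, under a condition of sharp order on their Lipschitz constants.

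## 1 Introduction

### 1.1 Preliminary picture of the estimation result

Delattre and Fischer (2019) proved that length-constrained principal curves recover the image of a rectifiable curve $g$ from observations
$$X_i^n=g(U_i^n)+\varepsilon_i^n,\qquad i=1,\dots,n,\tag{1.1}$$
when the noise tends to zero. They need no smoothness, no reach and no structure on the noise. Their argument rests on the fact that a curve cannot come close to every point of $\operatorname{Im}g$ without spending almost the length $\mathcal H^1(\operatorname{Im}g)$.

The corresponding statement for surfaces is false. A long thread passes near every point of a surface and has no area. Replacing the area by the Dirichlet energy does not seem to help, since thin spikes reach any finite set with arbitrarily small energy.

We show that the Dirichlet energy does work, unless the resolution of the fit is extremely fine, and we locate the transition. Suppose for instance that $\lambda_n=n^{-a}$ with $a>0$, and that the noise is negligible at this scale. The area of the fitted surface is then consistent for every diverging Lipschitz bound of the form $n^{o(\log n)}$. This allows meshes with far more nodes than observations. If instead $\log R_n/\log^2n\to\infty$, the area of the fitted surface tends to zero.

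For closed bi-Lipschitz surfaces, under the prior information described in Section 2.2, we obtain more. The fitted map converges to a conformal parametrization, which is the two-dimensional counterpart of a constant-speed curve. Least squares with a first-order penalty thus uniformizes a nonsmooth surface from an unordered noisy sample.

### 1.2 Related work

Principal curves and surfaces go back to Hastie and Stuetzle (1989), and the length constraint to Kégl et al. (2000). Existing theory for principal manifolds uses penalties strong enough to control a modulus of continuity. Examples are kernel norms (Smola et al., 2001), second derivatives (Meng and Eloyan, 2021; Meng and Perez, 2026), and supercritical Sobolev norms (Kobayashi et al., 2024).

The Dirichlet energy is the penalty of the two-dimensional elastic net (Durbin and Mitchison, 1990) and the stretching term of elastic maps (Gorban and Zinovyev, 2005). It controls no modulus of continuity, and the resulting spikes are well known in semi-supervised learning (Nadler et al., 2009). We are not aware of an earlier consistency theorem for surfaces fitted with this penalty alone.

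Manifold estimation usually assumes positive reach (Genovese et al., 2012; Aamari and Levrard, 2019). Supports and their topology can be inferred under weaker conditions (Chazal et al., 2011), and there are estimators designed specifically for areas (Cuevas et al., 2007). These last methods do not produce a parametrization.

Gołąb's theorem states that length is lower semicontinuous on continua (Falconer, 1985, Theorem 3.18). A known higher-dimensional substitute requires a uniform concentration property at all scales (Dal Maso et al., 1992), which fitted surfaces need not have.

The results closest to our semicontinuity theorem concern a single map. Malý and Martio (1995) proved that Hölder continuous $W^{1,k}$ maps of $k$ variables send null sets to null sets. Koskela et al. (2015) extended this to moduli of continuity of the form $\exp(-a|\log t|^{1-1/k})$. For conformal maps, the same critical modulus appears in Jones and Makarov (1995). Our exponent corresponds to theirs, and our branching construction is a finite version of the classical counterexamples in that subject. What we add is an inequality with constant one, for sequences with no common modulus of continuity.

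The proof uses the Lipschitz truncation of Acerbi and Fusco (1984) and an estimate akin to those at the critical exponent of branched transport (Devillanova and Solimini, 2007). Section 6 follows the usual scheme for excluding bubbles (Sacks and Uhlenbeck, 1981).

### 1.3 Extension of the notion of length-constrained principal curve

A *template* is either the unit square or a closed, connected, oriented, smooth Riemannian surface $S=(\Sigma,\gamma)$. A family $\mathcal S$ of templates is *compact* if it involves finitely many manifolds $\Sigma$ and, on each of them, the metrics form a compact set for uniform convergence.

The energy and the area of $f:S\to\mathbb R^d$ are
$$\mathcal E(f)=\frac12\int_S|Df|^2,\qquad \mathcal A(f)=\int_SJ_f,\qquad J_f=\sqrt{\det(Df^\top Df)} .$$
One has $\mathcal A(f)\le\mathcal E(f)$. Equality holds exactly when $f$ is *weakly conformal*, meaning that $Df$ is almost everywhere zero or a similarity. Likewise, the squared length of a curve is at most $\int_0^1|f'|^2$, with equality at constant speed. A length constraint is therefore an energy constraint, and we extend it in that form.

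Let $V:\mathbb R_+\to\mathbb R_+$ be lower semicontinuous and strictly increasing, and set
$$\Delta_n(f)=\frac1n\sum_{i=1}^nV\big(d(X_i^n,\operatorname{Im}f)\big).$$

**Lemma 1.1.** *Let $\mathcal S$ be compact and $\lambda,R>0$. Then $\Delta_n(f)+\lambda\mathcal E(f)$ attains its minimum over all $S\in\mathcal S$ and all $R$-Lipschitz maps $f:S\to\mathbb R^d$.*

We call a minimizer a *generalized empirical principal surface* at resolution $R$.

### 1.4 Organization of the paper

Section 2 describes the model and Section 3 states the results. Section 4 proves the semicontinuity theorem and its sharpness. Sections 5 and 6 prove the two estimation theorems. Lemma 1.1 and an approximation lemma are proved in the Appendix.

## 2 Definitions and notation

### 2.1 Notation

We write $|B|$ for Lebesgue or Riemannian measure, and $B^r=\{x:d(x,B)\le r\}$. The Hausdorff distance is $d_H$. The normalized Hausdorff measure is $\mathcal H^k$, and $\mathcal H^k_\delta$ is its approximation by covers of diameter at most $\delta$. The Euclidean norm of the differential is $|Df|$.

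We use $J_f$ and $\mathcal A(f)$ for maps of any number of variables. The *area measure* of $f$ is
$$\alpha_f(B)=\int_{f^{-1}(B)}J_f .$$
The bounded Lipschitz distance between finite measures is $|\cdot|_{BL}$. The letter $C$ denotes constants independent of $n$. If minimizers are not chosen measurably, convergence in probability refers to outer probability.

### 2.2 Description of the model

Let $S_0$ be a template and $g:S_0\to\mathbb R^d$ a Lipschitz map. Set $M=\operatorname{Im}g$ and $A=\mathcal H^2(M)$, and assume $A>0$.

In (1.1), the $U_i^n$ are independent, and their laws are bounded below by $c$ times the Riemannian measure of $S_0$. Neither $c>0$ nor the Lipschitz constant of $g$ is known. We write $Y_i^n=g(U_i^n)$.

As in Delattre and Fischer (2019), we also assume that $V(0)=0$, that $V$ is continuous at $0$, and that $V(x+y)\le C(V(x)+V(y))$. Iterating this inequality with $x=y$ gives, for some $p\ge2$,
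$$V(x)\ge \min(x,1)^p/C.\tag{2.1}$$

We fix positive sequences $\lambda_n\to0$ and $R_n\to\infty$, and put $\ell_n=\log\min(n,1/\lambda_n)$. The only assumption on the noise is
$$\frac1{n\lambda_n}\sum_{i=1}^nV(|\varepsilon_i^n|)\to0\quad\text{in probability.}\tag{2.2}$$
The errors may be unbounded, and may depend on each other and on the $U_i^n$. Let $(\hat S_n,\hat f_n)$ be a minimizer in Lemma 1.1 for $(\lambda_n,R_n)$. We consider two settings.

**Setting I.** $S_0=[0,1]^2$, $\mathcal A(g)=A$, and $\mathcal S=\{[0,1]^2\}$.

This is the analogue of the model of Delattre and Fischer. Self-intersections are allowed. The topology of $M$ need not be known, since a compact connected surface can be cut open into a square.

For the second setting, suppose that $S_0$ is closed and $g$ is bi-Lipschitz. A *conformal parametrization* of $M$ by a closed template $S$ is a weakly conformal homeomorphism $u:S\to M$ such that $g^{-1}\circ u$ is quasiconformal, with either orientation. By the measurable Riemann mapping theorem, one exists for some $S$, and it is unique up to conformal or anticonformal diffeomorphisms (Astala et al., 2009). It satisfies $\mathcal E(u)=\mathcal A(u)=A$.

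**Setting II.** $S_0$ is closed and $g$ is bi-Lipschitz. The family $\mathcal S$ is a compact family of closed templates, one of which parametrizes $M$ conformally. If $S_0$ has genus zero, $\mathcal S$ consists of the round sphere alone.

In positive genus, one may take representatives of all unit-area flat tori and all hyperbolic surfaces with genus at most $\Lambda$ and systole at least $1/\Lambda$. These fit in a compact family (Mumford, 1971), and any given $M$ is covered when $\Lambda$ is large.

On the sphere, Möbius transformations preserve the criterion. Call a map *balanced* if $\int_{\mathbb S^2}t\,|Df(t)|^2dt=0$. By the lemma of Hersch (1970), composing with a Möbius transformation makes $\hat f_n$ balanced. In genus zero we replace $\hat f_n$ by this balanced version, which has the same image, energy and area measure.

## 3 Main results

**Theorem 3.1.** *Consider Setting I or Setting II, and assume (2.2).*

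*(i) If $\log R_n=o(\ell_n^2)$, then, in probability,*
$$\mathcal E(\hat f_n)\to A,\qquad\mathcal A(\hat f_n)\to A,\qquad\big|\alpha_{\hat f_n}-\mathcal H^2|_M\big|_{BL}\to0 .$$

*(ii) If $\ell_n^2=o(\log R_n)$, and $V(x)\le Cx^q$ on $[0,1]$ for some $q>0$, then $\mathcal E(\hat f_n)$ and $\mathcal A(\hat f_n)$ tend to $0$ in probability.*

Write $\hat S_n=(\hat\Sigma_n,\hat\gamma_n)$, and let $\hat t_i^n$ be any minimizer of $t\mapsto|X_i^n-\hat f_n(t)|$. Norms and distances below refer to a fixed metric on each manifold.

**Theorem 3.2.** *Consider Setting II. Assume (2.2) and $\log R_n=o(\ell_n^2)$. Then*
$$\inf_{\gamma,u}\Big\{\|\hat\gamma_n-\gamma\|_\infty+\|\hat f_n-u\|_{W^{1,2}}\Big\}\to0\quad\text{in probability.}$$
*Here $(\hat\Sigma_n,\gamma)$ ranges over $\mathcal S$, the map $u$ ranges over the conformal parametrizations of $M$ by this template (balanced ones in genus zero), and $\inf\emptyset=\infty$. In particular, $\hat\Sigma_n$ has the genus of $M$ with probability tending to one.*

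*If the $U_i^n$ also have uniformly bounded densities, the statement remains true with*
$$\frac1n\sum_{i=1}^n\operatorname{dist}\big(\hat t_i^n,u^{-1}(Y_i^n)\big)$$
*added inside the braces.*

The resolution can also be imposed by a mesh. Divide $[0,1]^2$ into $m_n^2$ equal squares and cut each along a diagonal. An *elastic net* is a continuous map that is affine on each triangle. Its energy is half the sum of the squared lengths of the images of the horizontal and vertical edges, with boundary edges weighted by $1/2$.

**Corollary 3.1.** *Consider Setting I with (2.2). Assume $V(x)\le Cx^q$ on $[0,1]$, $\lambda_n\ge1/n$ and $m_n^q\lambda_n\to\infty$. If $\hat f_n$ minimizes $\Delta_n+\lambda_n\mathcal E$ over all elastic nets, then Theorem 3.1 holds with $m_n$ in place of $R_n$.*

These results rest on a deterministic statement, valid in every dimension.

**Theorem 3.3.** *Let $2\le k\le d$, let $K\subset\mathbb R^d$ be compact, and let $0<\tau_n\to0$ and $R_n\ge2$.*

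*(i) Let $f_n:[0,1]^k\to\mathbb R^d$ be $R_n$-Lipschitz, with*
$$\sup_n\int|Df_n|^k<\infty,\qquad(\log R_n)^{k-1}=o\big(|\log\tau_n|^k\big).\tag{3.1}$$
*If $K\subset(\operatorname{Im}f_n)^{\tau_n}$ for all $n$, then $\mathcal H^k(K)\le\liminf_n\mathcal A(f_n)$.*

*(ii) Suppose that $K$ is a Lipschitz image of $[0,1]^k$ and that $|\log\tau_n|^k=o((\log R_n)^{k-1})$. Then, for large $n$, there are $R_n$-Lipschitz maps $f_n$ with $d_H(\operatorname{Im}f_n,K)\le\tau_n$ and $\int|Df_n|^k\to0$.*

For $k=1$, the second condition in (3.1) would be void. This is why no resolution parameter appears for curves.

The order $\ell_n^2$ can be understood as follows. One spike of unit height costs an energy of order $1/\log R$, so $n$ separate spikes are cheap only when $\log R\gg n$. Spikes that share their trunks reach $n$ points of a surface at a cost of order $\log^2n/\log R$. Theorem 3.3 shows that no construction improves on this order. We do not determine the limit when $\log R_n$ is comparable to $\ell_n^2$.

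Unlike the procedure of Delattre and Fischer, ours needs a known sequence $\lambda_n$ that dominates the noise. Some such information is necessary for estimating the area. Take $g(t)=(t_1,t_2,0)$ and $g_j(t)=(t_1,t_2,j^{-1}\sin2\pi jt_1)$. The $g_j$ share an area larger than one and converge uniformly to $g$. An estimator consistent for each $g_j$ without noise therefore fails for $g$ under the noise $(g_{j_n}-g)(U_i^n)$, if $j_n\to\infty$ slowly enough.

Finally, we do not claim that the whole image of $\hat f_n$ converges in Hausdorff distance, since Theorem 3.1 allows spikes of vanishing area. Remark 2 gives Hausdorff convergence after trimming.

## 4 A semicontinuity theorem for the area

Throughout this section, $Q_0=[0,1]^k$ and $\pi$ is an orthogonal projection of $\mathbb R^d$ onto a $k$-dimensional subspace. We prove a local form of Theorem 3.3(i). We also show that, after projection, approximate covering implies exact covering.

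**Proposition 4.1.** *Let $f_n$, $R_n$, $\tau_n$ satisfy (3.1), with $f_n$ being $R_n$-Lipschitz. Let $K$ be compact with $\mathcal H^k(K)<\infty$, and set $K_n=K\cap(\operatorname{Im}f_n)^{\tau_n}$. For every $\delta>0$ and every $\pi$,*
$$\mathcal H^k(K_n)\le\alpha_{f_n}(K^\delta)+o(1),\tag{4.1}$$
$$\big|\pi(K_n)\setminus\pi(\operatorname{Im}f_n\cap K^\delta)\big|\to0.\tag{4.2}$$

*Remark 1.* A template is a finite union of bi-Lipschitz images of the square, with overlaps of measure zero. Summing over these pieces extends the proposition, for $k=2$, to maps defined on templates of a compact family.

We first treat maps with a fixed Lipschitz constant.

**Lemma 4.1.** *For every $\eta>0$ there is $\epsilon\in(0,1)$ with the following property. If $F:Q_0\to\mathbb R^d$ is $1$-Lipschitz and $Y\subset(\operatorname{Im}F)^\epsilon$ is compact, then*
$$\mathcal H^k_\eta(Y)\le\alpha_F(Y^\eta)+\eta,\qquad\big|\pi(Y)\setminus\pi(\operatorname{Im}F\cap Y^\eta)\big|\le\eta .$$

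*Proof.* We claim that, for some $\epsilon_0\in(0,1)$, all $1$-Lipschitz maps $F:Q_0\to\mathbb R^d$ and $G:Q_0\to\mathbb R^k$ satisfy
$$\mathcal H^k_\eta\big((\operatorname{Im}F)^{\epsilon_0}\big)\le\mathcal A(F)+\eta,\qquad\big|(\operatorname{Im}G)^{\epsilon_0}\setminus\operatorname{Im}G\big|\le\eta.\tag{4.3}$$
By translation invariance and the Arzelà–Ascoli theorem, it suffices to check these bounds for large $i$ along sequences $\epsilon_i\to0$, $F_i\to F$, $G_i\to G$, the convergence being uniform.

Every open cover of $\operatorname{Im}F$ covers $(\operatorname{Im}F_i)^{\epsilon_i}$ for large $i$. Hence
$$\limsup_i\mathcal H^k_\eta\big((\operatorname{Im}F_i)^{\epsilon_i}\big)\le\mathcal H^k(\operatorname{Im}F)\le\mathcal A(F)\le\liminf_i\mathcal A(F_i).$$
The last inequality holds because the $k\times k$ minors of $DF_i$ converge weakly to those of $DF$.

Next, $|(\operatorname{Im}G_i)^{\epsilon_i}\setminus\operatorname{Im}G|\to0$, since $\operatorname{Im}G$ is compact. By Rademacher's theorem and the area formula, almost every $z\in\operatorname{Im}G$ is the image of an interior point at which $DG$ exists and is invertible. The local degree there is nonzero, so $z\in\operatorname{Im}G_i$ for large $i$. Thus $|\operatorname{Im}G\setminus\operatorname{Im}G_i|\to0$. This proves (4.3).

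Now choose an integer $N\ge(\sqrt k+1)/\eta$ and put $\epsilon=\epsilon_0/N$. Divide $Q_0$ into $N^k$ equal cubes $Q$. After rescaling, (4.3) applies to $F|_Q$ and $\pi F|_Q$, with radius $\epsilon$ and error $\eta N^{-k}$. If $F(Q)^\epsilon$ meets $Y$, then $F(Q)\subset Y^\eta$. Summing over these cubes gives the lemma. ∎

*Proof of Proposition 4.1.* We decompose $f_n$ into Lipschitz pieces. Lemma 4.1 handles the points that are close to a piece relative to its size. We then show that the other points of $K_n$ have small measure.

Fix $\zeta>0$. Write $f=f_n$, $R=R_n$, $\tau=\tau_n$, and let $E\ge1$ bound all the integrals $\int|Df_n|^k$.

*Lipschitz truncations.* Let $m$ be the Hardy–Littlewood maximal function of $|Df|\mathbf 1_{Q_0}$. It is lower semicontinuous and satisfies the standard bounds
$$m\le\sqrt kR,\qquad\int m^k\le CE,\qquad|f(s)-f(t)|\le C|s-t|\,(m(s)+m(t))\quad(s,t\in Q_0).$$
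Put $L=1+\|m\|_{L^k}$. Then $\sum_{i\ge0}(2^iL)^k|\{m>2^iL\}|\le CE$.

Given an integer $b\ge1$, some residue class $i_0\in\{0,\dots,b-1\}$ modulo $b$ contributes at most $CE/b$ to this sum. For $j\ge0$, set
$$L_j=2^{i_0+jb}L,\qquad\Omega_j=\{t\in Q_0:m(t)>L_j\}.$$
Then
$$\sum_{j\ge0}L_j^k|\Omega_j|\le CE/b.\tag{4.4}$$

The sets $\Omega_j$ are decreasing, relatively open, and different from $Q_0$. Extend $f|_{Q_0\setminus\Omega_j}$ to a $CL_j$-Lipschitz map $f^j$ on $Q_0$. There is $j_*\le C\log R$ such that $\Omega_{j_*}=\emptyset$, so that $f^{j_*}=f$.

*The pieces.* For $0\le j<j_*$, let $\mathcal W_j$ be the family of maximal closed dyadic cubes contained in $\Omega_j$. They cover $\Omega_j$ and have disjoint interiors. Set also $\mathcal W_{-1}=\{Q_0\}$. Cubes belonging to different families are regarded as distinct. For $W\in\mathcal W_j$ with side $s_W$, define
$$F_W=f^{j+1}|_W,\qquad a_W=C_1L_{j+1}s_W .$$

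If $j\ge0$, the parent of $W$ contains a point outside $\Omega_j$. At that point $f^j$ and $f^{j+1}$ take a common value $y_W$. Choose $C_1=C_1(k,d)$ large enough that $F_W$ is $(a_W/s_W)$-Lipschitz, that $a_{Q_0}\ge1$, and that
$$f^j(W)\cup f^{j+1}(W)\subset\bar B(y_W,a_W)\qquad(W\in\mathcal W_j,\ j\ge0).\tag{4.5}$$
By (4.4),
$$\sum_Wa_W^k\le\Gamma:=C2^{bk}E .$$

For $W\in\mathcal W_j$, we have $F_W=f$ on $W\setminus\Omega_{j+1}$. These sets are pairwise disjoint up to null sets. By (4.4), the remaining parts of the pieces have total area
$$\sum_j\sum_{W\in\mathcal W_j}\int_{W\cap\Omega_{j+1}}J_{F_W}\le CE/b\le\zeta,\tag{4.6}$$
once $b$ is fixed large enough.

Choose $\delta'\in(0,\delta]$ with $\mathcal H^k_{\delta'}(K)\ge\mathcal H^k(K)-\zeta$. Subadditivity of $\mathcal H^k_{\delta'}$, applied to $Y$ and $K\setminus Y$, gives
$$\mathcal H^k(Y)\le\mathcal H^k_{\delta'}(Y)+\zeta\quad\text{for every Borel }Y\subset K.$$
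Choose $\eta$ with $\eta\Gamma\le\zeta$ and $\eta\Gamma^{1/k}\le\delta'$, and let $\epsilon$ be given by Lemma 4.1. None of $b,\Gamma,\delta',\eta,\epsilon$ depends on $n$.

*Points close to a piece.* Let
$$Y=\bigcup_W\big(K\cap F_W(W)^{\epsilon a_W}\big).$$
Apply Lemma 4.1 to each $F_W$, rescaling the domain by $s_W$ and the range by $a_W$. Summing, and using (4.6), we obtain
$$\mathcal H^k(Y)\le\alpha_f(K^\delta)+3\zeta,\qquad\big|\pi(Y)\setminus\pi(\operatorname{Im}f\cap K^\delta)\big|\le2\zeta.\tag{4.7}$$

*The other points.* The upper density of $K$ is finite $\mathcal H^k$-almost everywhere. So there is a Borel set $K'\subset K$, independent of $n$, such that $\mathcal H^k(K\setminus K')\le\zeta$ and $\mu=\mathcal H^k|_{K'}$ satisfies $\mu(B(y,r))\le C_0r^k$ for all $y$ and $r$. For every Borel set $B$ and every $y$, it follows that
$$\int_B\frac{d\mu(x)}{|x-y|}\le\int_0^\infty\min\big(C_0r^k,\mu(B)\big)\frac{dr}{r^2}\le C\mu(B)^{1-1/k}.\tag{4.8}$$

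Let $Z=K_n\setminus Y$. For $x\in Z$, choose in a Borel way a point $t(x)$ with $|x-f(t(x))|\le\tau$. Put
$$D_j=|x-f^j(t(x))|.$$
Then $D_{j_*}\le\tau$, whereas $D_0>\epsilon a_{Q_0}\ge\epsilon$ because $x\notin Y$.

If $t(x)\notin\Omega_j$, then $D_{j+1}=D_j$. If $t(x)\in W\in\mathcal W_j$ with $j\ge0$, then $D_{j+1}>\epsilon a_W$, again because $x\notin Y$. In particular, all the $D_j$ are positive. In the second case, (4.5) gives
$$D_j\le D_{j+1}+2a_W,\qquad|x-y_W|\le D_{j+1}+a_W\le2D_{j+1}/\epsilon .$$
Consequently,
$$\log\frac{D_j}{D_{j+1}}\le\frac{2a_W}{D_{j+1}}\le\frac{4a_W}{\epsilon|x-y_W|}.$$

Sum over $0\le j<j_*$ and integrate over $Z$. Writing $Z_W=\{x\in Z:t(x)\in W\}$, we get from (4.8) and Hölder's inequality
$$\mu(Z)\log\frac\epsilon\tau\le\frac C\epsilon\sum_Wa_W\,\mu(Z_W)^{1-1/k}\le\frac C\epsilon\,\Gamma^{1/k}\Big(\sum_W\mu(Z_W)\Big)^{1-1/k}.$$
A point lies in at most $2^k$ cubes of each family, so the last sum is at most $2^kj_*\mu(Z)$. For large $n$ we have $\tau<\epsilon$, and therefore
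$$\mu(Z)\le\frac{C\Gamma}{\epsilon^k}\,\frac{(\log R)^{k-1}}{\log^k(\epsilon/\tau)} .$$
This tends to zero by (3.1). Hence $\mathcal H^k(K_n\setminus Y)\le\zeta+o(1)$, and the same bound holds for $|\pi(K_n\setminus Y)|$. Since $\zeta$ is arbitrary, (4.7) now gives (4.1) and (4.2). ∎

The next construction shows that the condition on $R_n$ has the right order.

**Lemma 4.2.** *There is $C=C(k)$ with the following property. Let $N\ge2$ and $R\ge N^C$, and let $P\subset Q_0$ have at most $N$ points. Then some $R$-Lipschitz map $\varphi:Q_0\to Q_0$, constant near the boundary, satisfies*
$$P\subset\operatorname{Im}\varphi,\qquad\int|D\varphi|^k\le C\,\frac{(\log N)^k}{(\log R)^{k-1}} .$$

*Proof.* Let $J=\lceil\log_2N\rceil$. Consider the tree of dyadic cubes of generations $0,\dots,J$, each node $v$ being labelled by its centre $z_v$. Add a generation $J+1$ by attaching each point of $P$, labelled by itself, to one cube of generation $J$ containing it. Generation $j$ has at most $2^{jk}$ nodes. Each of them satisfies $|z_v-z_{v^-}|\le C2^{-j}$, where $v^-$ is the parent of $v$.

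Fix $\sigma\ge1$. Assign to the root $o$ the ball $B'_o$ of radius $1/4$ at the centre of $Q_0$. If $v$ has $r$ children, assign to them disjoint open balls $B_w\subset B'_v$ whose radius is $1/r$ times that of $B'_v$. Let $B'_w$ be concentric with $B_w$, with radius multiplied by $e^{-\sigma}$.

Let $\chi_w$ equal $1$ on $B'_w$ and $0$ outside $B_w$. In between, let it be affine in the logarithm of the distance to the centre. Define
$$\varphi=z_o+\sum_{w\ne o}(z_w-z_{w^-})\chi_w .$$
The values of $\varphi$ lie on the segments $[z_{w^-},z_w]$ and include all points of $P$.

The annuli $B_w\setminus B'_w$ are disjoint, and $\int|D\chi_w|^k=C\sigma^{1-k}$. Hence $\int|D\varphi|^k\le C(J+1)\sigma^{1-k}$. All radii are at least $(2^{-k}e^{-\sigma})^{J+1}/(4N)$, so $\varphi$ is $N^{C'\sigma}$-Lipschitz for some $C'=C'(k)$. Take $\sigma=\log R/(C'\log N)$. ∎

*Proof of Theorem 3.3.* If $\mathcal H^k(K)<\infty$, part (i) follows from (4.1). Otherwise, $K$ contains compact sets of arbitrarily large finite measure (Falconer, 1985, Theorem 5.4). Applying (4.1) to them contradicts the boundedness of $\mathcal A(f_n)$.

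For (ii), write $K=F(Q_0)$ with $F$ Lipschitz. Apply Lemma 4.2 with $R=R_n/C$ to a $(\tau_n/C)$-net of $Q_0$, and take $f_n=F\circ\varphi$. ∎

## 5 Proof of Theorem 3.1

### 5.1 Step 1: the fitted surface passes near every point of $M$

The following lemma is proved in the Appendix.

**Lemma 5.1.** *In both settings, for every $\eta>0$ there are $S\in\mathcal S$ and a Lipschitz map $f:S\to\mathbb R^d$ with $\operatorname{Im}f=M$ and $\mathcal E(f)\le A+\eta$.*

Let $h_n=e^{-\ell_n/4}$, so that $\lambda_n\le h_n^4$ and $nh_n^2\ge\sqrt n$. Partition $S_0$ into Borel cells of diameter at most $Ch_n$ and measure at least $h_n^2/C$. There are at most $C\sqrt n$ cells.

By (2.2), Chernoff's bound and a union bound, there are numbers $\eta_n\to0$ and events $G_n$, with $\mathbb P(G_n)\to1$, on which:

- $\frac1n\sum_iV(|\varepsilon_i^n|)\le\eta_n\lambda_n$;
- each cell contains at least $nh_n^2/C$ of the $U_i^n$;
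- if the densities are bounded above, each cell contains at most $Cnh_n^2$ of them.

It suffices to prove each convergence along an arbitrary sequence of outcomes in $G_n$, with arbitrary minimizers. We fix such a sequence here and in Section 6.

The maps of Lemma 5.1 are admissible for large $n$ and satisfy $\Delta_n(f)\le\eta_n\lambda_n$. By optimality,
$$\limsup_n\Big[\Delta_n(\hat f_n)/\lambda_n+\mathcal E(\hat f_n)\Big]\le A.\tag{5.1}$$
The assumptions on $V$ then give
$$\frac1n\sum_iV\big(d(Y_i^n,\operatorname{Im}\hat f_n)\big)\le C\lambda_n\le Ch_n^4 .$$
So each cell contains some $U_i^n$ with $V(d(Y_i^n,\operatorname{Im}\hat f_n))\le Ch_n^2$. By (2.1), this distance is at most $Ch_n^{2/p}$. The image of a cell has diameter at most $Ch_n$. Setting $\tau_n=h_n^{1/p}$, we conclude that, for large $n$,
$$M\subset(\operatorname{Im}\hat f_n)^{\tau_n},\qquad|\log\tau_n|=\ell_n/(4p).\tag{5.2}$$

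*Remark 2.* Put $r_n=1/\ell_n$. Let $\hat M_n$ consist of the points $y\in\operatorname{Im}\hat f_n$ such that $\bar B(y,r_n)$ contains at least $nr_n^3$ observations. By (2.1), only $o(nr_n^3)$ errors exceed $r_n/3$. Every ball of radius $r_n/3$ centred on $M$ contains at least $nr_n^2/C$ of the $Y_i^n$. With (5.2), this gives $d_H(\hat M_n,M)\le2r_n$ for large $n$. This holds in both regimes, so it does not detect the transition.

### 5.2 Step 2: below the threshold

Assume $\log R_n=o(\ell_n^2)$. By (5.1) and (5.2), condition (3.1) holds with $k=2$. In genus zero, we use here the minimizer before balancing.

Apply (4.1) to each compact $K\subset M$. It gives $\liminf_n\alpha_{\hat f_n}(K^\delta)\ge\mathcal H^2(K)$ for all $\delta>0$. By inner regularity,
$$\liminf_n\alpha_{\hat f_n}(O)\ge\mathcal H^2(M\cap O)\quad\text{for every open }O\subset\mathbb R^d .$$
On the other hand, $\mathcal A(\hat f_n)\le\mathcal E(\hat f_n)\le A+o(1)$. Both quantities therefore tend to $A$, and the Portmanteau theorem gives weak convergence of $\alpha_{\hat f_n}$ to $\mathcal H^2|_M$. This proves (i).

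### 5.3 Step 3: above the threshold

Write $M=F([0,1]^2)$ with $F$ Lipschitz. If $n\le1/\lambda_n$, let $P$ contain one preimage of each $Y_i^n$. Otherwise, let $P$ be a grid of mesh of order $\lambda_n^{2/q}$. In both cases $\log\operatorname{Card}P\le C\ell_n$.

Take $\varphi$ from Lemma 4.2, with $R=R_n/C$. The map $F\circ\varphi$ is constant near the boundary, so a fixed chart transfers it to a template of $\mathcal S$. We obtain an admissible $f$ with
$$\Delta_n(f)\le C(\eta_n\lambda_n+\lambda_n^2),\qquad\mathcal E(f)\le C\ell_n^2/\log R_n .$$
By optimality, $\mathcal E(\hat f_n)\le C(\eta_n+\lambda_n+\ell_n^2/\log R_n)\to0$. This proves (ii). ∎

### 5.4 Proof of Corollary 3.1

Interpolate a map $f$ of Lemma 5.1 at the nodes. The uniform error is at most $C/m_n$, and $V(C/m_n)=o(\lambda_n)$. The differentials of the interpolants are bounded and converge almost everywhere to $Df$, so their energies converge to $\mathcal E(f)$. Thus (5.1) holds. An elastic net $f$ is $Cm_n\sqrt{\mathcal E(f)}$-Lipschitz, so Steps 1 and 2 apply.

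For (ii), take the map $f$ of Step 3 at resolution $\sqrt{m_n}$, extended by a constant outside the square. Assign to each node the mean of $f$ over the square of side $1/m_n$ centred there. By Poincaré's inequality, the resulting net has energy at most $C\mathcal E(f)$. It differs from $f$ by at most $Cm_n^{-1/2}$. Since $\log m_n/\log(1/\lambda_n)\to\infty$, we have $V(Cm_n^{-1/2})=o(\lambda_n)$, and the comparison of Step 3 applies. ∎

## 6 Proof of Theorem 3.2

We show that every subsequence has a further subsequence along which the conclusions hold with one fixed pair $(\gamma,u)$. Subsequences are not relabelled.

### 6.1 Step 1: extraction of limits

We may assume that $\hat\Sigma_n=\Sigma$ and that $\hat\gamma_n\to\gamma$ uniformly, with $(\Sigma,\gamma)\in\mathcal S$. We now compute energies with $\gamma$, which changes them by a factor $1+o(1)$.

In genus zero, we must check the effect of balancing on the Lipschitz constant. Up to rotations, the Möbius map used is $z\mapsto z/s_n$ in a stereographic coordinate, with $s_n\ge1$. It is $s_n$-Lipschitz, and it sends the complement of a cap of radius $Cs_n^{-1/2}$ into a cap of area $C/s_n$.

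If $s_n\ge R_n^3$ along a subsequence, the balanced map has energy at most $CR_n^2/s_n\to0$ outside a shrinking cap. This is impossible for balanced maps with energy tending to $A>0$. So in all cases $\hat f_n$ is $R_n^4$-Lipschitz for large $n$, and Proposition 4.1 applies to it.

By Theorem 3.1(i), $\frac12|D\hat f_n|^2-J_{\hat f_n}\to0$ in $L^1$, and hence
$$\int_{\{\hat f_n\notin M^\delta\}}|D\hat f_n|^2\to0\qquad(\delta>0).\tag{6.1}$$
Let $f_n$ be $\hat f_n$ followed by the nearest-point projection onto a fixed closed ball containing $M$ in its interior. Then $\|Df_n-D\hat f_n\|_{L^2}\to0$. The Lipschitz bound, (5.2), (6.1) and the conclusions of Theorem 3.1(i) all hold for $f_n$.

We may assume that $f_n\to u$ weakly in $W^{1,2}$, strongly in $L^2$ and almost everywhere. We may also assume that the densities $\frac12|Df_n|^2$ converge weakly to a measure $e$ on $\Sigma$, of mass $A$.

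If $\psi$ is bounded, continuous and zero near $M$, then $\psi(f_n)Df_n$ converges weakly to $\psi(u)Du$. By (6.1) it also converges to zero. Therefore
$$Du=0\quad\text{almost everywhere on }\{u\notin M\}.\tag{6.2}$$

To keep track of orientations, we use integral currents (Federer, 1969, Chapter 4). For a Lipschitz map $f$, the current $f_\#[D]$ is $\omega\mapsto\int_Df^*\omega$. Its mass measure is at most $\alpha_{f|_D}$. The cycle $[M]=g_\#[S_0]$ has mass $A$.

**Lemma 6.1.** *Let $Z_n$ be integral $2$-cycles in a fixed ball, with bounded masses. Suppose that their mass outside $M^\delta$ tends to zero for every $\delta>0$. Then a subsequence converges weakly to an integer multiple of $[M]$.*

*Proof.* By the Federer–Fleming compactness theorem, a subsequence converges to an integral cycle $Z$, which is supported in $M$. Embed $S_0$ smoothly in a Euclidean space. Lipschitz extension, followed by nearest-point projection, extends $g^{-1}$ to a Lipschitz map $\Phi$ from a neighbourhood of $M$ to $S_0$.

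By the constancy theorem, $\Phi_\#Z$ is an integer multiple of $[S_0]$. Since $g\circ\Phi$ is the identity on the support of $Z$, we have $Z=g_\#\Phi_\#Z$ (Federer, 1969, 4.1.15). ∎

We may therefore assume that $T_n=(f_n)_\#[\Sigma]$ converges to $\kappa[M]$, with $\kappa\in\mathbb Z$.

### 6.2 Step 2: the degree $\kappa$ is not zero

The set $M$ is rectifiable, so it meets a $C^1$ surface in a set of positive measure. Taking a small piece of that surface, we find a compact $K\subset M$ and a projection $\pi$ with
$$|\pi(K)|>\tfrac23\mathcal H^2(K)>0 .$$
Choose $\delta>0$ and a smooth compactly supported $\psi:\mathbb R^d\to[0,1]$ such that $\psi=1$ on $K^\delta$ and $\int_M\psi\,d\mathcal H^2\le\frac43\mathcal H^2(K)$.

The current $\pi_\#(\psi T_n)$ has density
$$\theta_n(z)=\sum_{t:\,\pi f_n(t)=z}\psi(f_n(t))\,\operatorname{sign}\det D(\pi f_n)(t).$$
Since $T_n$ is a cycle, the boundary of this current has mass at most $C\|D\psi\|_\infty\mathcal A(f_n)$. So the $\theta_n$ are bounded in $BV$, with supports in a fixed compact set.

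Suppose $\kappa=0$. Then $\theta_n\to0$ in the sense of distributions, and hence in $L^1$. For almost every $z\in\pi(\operatorname{Im}f_n\cap K^\delta)$, the sum defining $\theta_n(z)$ is finite and has a term of modulus one. The moduli of its terms therefore add up to at least $2-|\theta_n(z)|$. By the area formula and (4.2),
$$\int\psi\,d\alpha_{f_n}\ge2|\pi(K)|-o(1).$$
The left side tends to $\int_M\psi\,d\mathcal H^2<2|\pi(K)|$, a contradiction. Thus $\kappa\ne0$.

### 6.3 Step 3: the energy does not concentrate at one point

We show that $e$ is not of the form $A\delta_{t_0}$. In genus zero, this follows from balancing. Suppose that $M$ has positive genus and that $e=A\delta_{t_0}$.

The energy of $f_n$ on a fixed annulus around $t_0$ tends to zero. By Fubini's theorem, the annulus contains circles whose images have length tending to zero. Keep $f_n$ on the disc bounded by such a circle, and close this disc with a cone. We obtain Lipschitz maps $w_n:\mathbb S^2\to\mathbb R^d$ of bounded area such that
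$$(w_n)_\#[\mathbb S^2]\to\kappa[M],\qquad\alpha_{w_n}(\mathbb R^d\setminus M^\delta)\to0\quad(\delta>0).$$

Since its genus is positive, $M$ admits a map of degree one onto the torus. Extending, smoothing and cutting off this map gives smooth compactly supported $\Theta_1,\Theta_2:\mathbb R^d\to\mathbb C$. They have modulus one near $M$, and $(\Theta_1,\Theta_2)|_M$ has degree one.

We now average over centres of projection, as in Hardt and Lin (1987). Let $\vartheta_a$ be the form $d\arg(z-a)$ on $\mathbb C\setminus\{a\}$. Let $\rho$ be a smooth radial probability density supported in $B=\{|a|<1/2\}$. The form $\vartheta=\int\vartheta_a\,\rho(a)\,da$ is smooth and equals $\vartheta_0$ outside $B$. With $\omega=\Theta_1^*\vartheta\wedge\Theta_2^*\vartheta$, we get
$$\int w_n^*\omega\to\kappa[M](\omega)=4\pi^2\kappa\ne0.\tag{6.3}$$

By Fubini's theorem, $\int w_n^*\omega=\iint I_n(a,b)\rho(a)\rho(b)\,da\,db$, where
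$$I_n(a,b)=\int_{\mathbb S^2}(\Theta_1w_n)^*\vartheta_a\wedge(\Theta_2w_n)^*\vartheta_b,\qquad|I_n(a,b)|\le C\int_{\mathbb S^2}\frac{J_{w_n}}{|\Theta_1w_n-a|\,|\Theta_2w_n-b|}.$$
By Minkowski's inequality, $I_n$ is bounded in $L^{3/2}(B\times B)$.

Suppose that $\Theta_1w_n$ omits $a$ and that $\Theta_2w_n$ omits $b$. The sphere is simply connected, so both pulled-back forms are differentials of Lipschitz functions, and $I_n(a,b)=0$.

The remaining pairs $(a,b)\in B\times B$ have measure $o(1)$. Indeed, for small $\delta$, the area formula gives
$$|B\cap\operatorname{Im}(\Theta_iw_n)|\le C\alpha_{w_n}(\mathbb R^d\setminus M^\delta)\to0 .$$
Hölder's inequality now yields $\int w_n^*\omega\to0$, contradicting (6.3).

### 6.4 Step 4: no energy is lost

By Step 3, each point of $\Sigma$ is the centre of an open ball $D$ such that
$$e(\partial D)=0,\qquad e(D)+\mathcal A(u|_D)<A.\tag{6.4}$$
Take a finite cover by such balls, and remove from each the closures of the preceding ones. This gives disjoint open sets that satisfy (6.4) and cover $\Sigma$ up to a null set. Fix one of them, $D$.

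Let $u_n$ be smooth, uniformly bounded maps converging to $u$ in $W^{1,2}$. Choose $r_n\to0$ with $\|f_n-u_n\|_{L^2}/r_n\to0$. Set
$$\chi_n=\min\big(1,\operatorname{dist}(\cdot,\Sigma\setminus D)/r_n\big),\qquad v_n=u_n+\chi_n(f_n-u_n).$$
On the strip $\{0<\chi_n<1\}$, the energies of $f_n$, $u_n$ and $v_n$ tend to zero. This follows from $e(\partial D)=0$, the strong convergence of $u_n$, and the choice of $r_n$. So the integral cycle
$$Z_n=(v_n)_\#[\Sigma]-(u_n)_\#[\Sigma]$$
differs from $(f_n)_\#[D]-(u_n)_\#[D]$ by a current of mass $o(1)$.

By (6.1) and (6.2), Lemma 6.1 applies to every subsequence of $(Z_n)$. By (6.4), each limit has mass less than $A$, so it is zero. Summing over the sets $D$ gives $T_n-(u_n)_\#[\Sigma]\to0$. In other words,
$$\int_\Sigma u^*\omega=\kappa[M](\omega)\quad\text{for all smooth }2\text{-forms }\omega.\tag{6.5}$$
Taking masses and using Step 2,
$$A\le|\kappa|A\le\mathcal A(u)\le\mathcal E(u)\le\lim_n\mathcal E(f_n)=A .$$
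Thus $|\kappa|=1$, the map $u$ is weakly conformal, and $f_n\to u$ strongly in $W^{1,2}$.

By (6.2), the function $d(u,M)$ has zero gradient, so it is constant. If this constant were positive, (6.2) would force $\mathcal E(u)=0$. Hence $u$ takes its values in $M$.

It follows that $\hat f_n=f_n$ outside sets of measure $o(1)$. Since $\|Df_n-D\hat f_n\|_{L^2}\to0$, Poincaré's inequality gives $\hat f_n\to u$ in $W^{1,2}$.

### 6.5 Step 5: the limit is a conformal parametrization

Reversing the orientation of $\Sigma$ if needed, assume $\kappa=1$. Let $\xi$ be a Borel unit $2$-vector field orienting $M$. The identity (6.5) is an equality of vector measures, so it extends to bounded Borel forms. Test it against $\xi$. Since $\mathcal A(u)=A$, we get, in oriented orthonormal frames,
$$\partial_1u\wedge\partial_2u=J_u\,\xi(u)\quad\text{almost everywhere.}\tag{6.6}$$

Let $v=g^{-1}\circ u\in W^{1,2}(\Sigma,S_0)$. As $g$ is bi-Lipschitz, almost everywhere $|Dv\,w|$ and $|Du\,w|$ are comparable for all tangent vectors $w$. Where $Du\ne0$, the differential $Dv$ is therefore invertible, with bounded distortion.

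At almost every such point $t$, the map $g$ is differentiable at $v(t)$, by the area formula. The chain rule and (6.6) then give $\det Dv>0$. Thus
$$|Dv|^2\le C\det Dv\quad\text{almost everywhere.}$$

A $W^{1,2}$ map between closed oriented surfaces that satisfies this inequality is continuous (Goldstein et al., 2019). So $v$ is a nonconstant quasiregular map. By Stoïlow factorization, it is a branched covering (Astala et al., 2009, Chapter 5). The area formula gives $A=\mathcal A(u)=A\deg v$.

Hence $v$ has degree one and is a quasiconformal homeomorphism. Therefore $u$ is a conformal parametrization of $M$ by $(\Sigma,\gamma)$. In genus zero it is balanced, by strong convergence. This proves the first assertion of Theorem 3.2.

### 6.6 Step 6: the coordinates of the observations

Assume that the densities are bounded above. By (2.1), at most $Cn\lambda_n/h_n=o(n)$ errors exceed $\tau_n$. For the other indices, (5.2) gives
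$$|Y_i^n-\hat f_n(\hat t_i^n)|\le3\tau_n.\tag{6.7}$$

Fix $r>0$. Cover $\Sigma$ by finitely many bi-Lipschitz images $D$ of the square, with $\operatorname{diam}u(D)\le r$. For each of them, let $K=\{x\in M:d(x,u(D))\ge r\}$. By strong convergence,
$$\alpha_{\hat f_n|_D}(K^{r/2})\le\int_{\{|\hat f_n-u|\ge r/2\}}|D\hat f_n|^2\to0 .$$
So (4.1), applied to $\hat f_n|_D$, gives $\mathcal H^2\big(K\cap\hat f_n(D)^{4\tau_n}\big)\to0$.

Consider an index satisfying (6.7), with $\hat t_i^n\in D$ and $|u(\hat t_i^n)-Y_i^n|>3r$. For large $n$, the map $g$ sends the whole cell of $U_i^n$ into $K\cap\hat f_n(D)^{4\tau_n}$. Since $g$ is bi-Lipschitz, there are $o(h_n^{-2})$ such cells. Together they contain $o(n)$ of the $U_i^n$.

Thus $|u(\hat t_i^n)-Y_i^n|\le3r$ for all but $o(n)$ indices. Since $r$ is arbitrary and $u^{-1}$ is uniformly continuous, the second assertion follows. ∎

## A Appendix

### A.1 Proof of Lemma 1.1

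Along a minimizing sequence, we may fix the manifold and assume that the metrics converge. The images have bounded diameters. If they escaped to infinity, $\Delta_n$ would tend to $\sup V$. This exceeds the criterion at a constant map, because $V$ is strictly increasing.

A subsequence therefore converges uniformly to a map that is $R$-Lipschitz for the limit metric. Both terms of the criterion are lower semicontinuous along this subsequence. ∎

### A.2 Proof of Lemma 5.1

*Setting I.* This is a Lipschitz form of the $\varepsilon$-conformality lemma of Morrey (1948). Using a bi-Lipschitz map, regard $g$ as defined on the closed unit disc. For $\delta>0$, consider the measurable metric $G=Dg^\top Dg+\delta I$. The energy of $g$ with respect to $G$ is at most $\int\sqrt{\det G}$, which is less than $A+\eta$ for small $\delta$.

Approximate $G$ almost everywhere by smooth metrics with uniform ellipticity bounds. By dominated convergence, the energy of $g$ is less than $A+\eta$ for one of them, say $G'$. By uniformization, there is a smooth conformal diffeomorphism $\phi$ from the closed Euclidean disc to the closed disc with metric $G'$. The conformal map $\phi_0$ from the square onto the disc is Lipschitz, by Schwarz reflection. Since energy is conformally invariant, $f=g\circ\phi\circ\phi_0$ has the required properties.

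*Setting II.* Let $u:S\to M$ be a conformal parametrization with $S\in\mathcal S$. Embed $S_0$ smoothly in a Euclidean space. The map $v=g^{-1}\circ u$ is continuous and belongs to $W^{1,2}$.

Lipschitz truncation gives $Cj$-Lipschitz maps $v_j$ that equal $v$ outside sets $\Omega_j$, with $j^2|\Omega_j|\to0$. Every point of $S$ lies within $C|\Omega_j|^{1/2}=o(1/j)$ of $S\setminus\Omega_j$. Hence $v_j\to v$ uniformly.

For large $j$, let $\bar v_j$ be $v_j$ followed by the nearest-point projection onto $S_0$. It is homotopic to the homeomorphism $v$, so it is onto. Thus $f=g\circ\bar v_j$ has image $M$, and
$$\mathcal E(f)\le\mathcal E(u)+Cj^2|\Omega_j|=A+o(1).\qquad∎$$

## References

Aamari, E. and Levrard, C. (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47.

Acerbi, E. and Fusco, N. (1984). Semicontinuity problems in the calculus of variations. *Arch. Rational Mech. Anal.* 86.

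Astala, K., Iwaniec, T. and Martin, G. (2009). *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane.* Princeton University Press.

Chazal, F., Cohen-Steiner, D. and Mérigot, Q. (2011). Geometric inference for probability measures. *Found. Comput. Math.* 11.

Cuevas, A., Fraiman, R. and Rodríguez-Casal, A. (2007). A nonparametric approach to the estimation of lengths and surface areas. *Ann. Statist.* 35.

Dal Maso, G., Morel, J.-M. and Solimini, S. (1992). A variational method in image segmentation: existence and approximation results. *Acta Math.* 168.

Delattre, S. and Fischer, A. (2019). Estimation via length-constrained generalized empirical principal curves under small noise. arXiv:1911.06728.

Devillanova, G. and Solimini, S. (2007). On the dimension of an irrigable measure. *Rend. Sem. Mat. Univ. Padova* 117.

Durbin, R. and Mitchison, G. (1990). A dimension reduction framework for understanding cortical maps. *Nature* 343.

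Falconer, K. (1985). *The Geometry of Fractal Sets.* Cambridge University Press.

Federer, H. (1969). *Geometric Measure Theory.* Springer.

Genovese, C., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2012). Minimax manifold estimation. *J. Mach. Learn. Res.* 13.

Goldstein, P., Hajłasz, P. and Pakzad, M. R. (2019). Finite distortion Sobolev mappings between manifolds are continuous. *Int. Math. Res. Not.*

Gorban, A. and Zinovyev, A. (2005). Elastic principal graphs and manifolds and their practical applications. *Computing* 75.

Hardt, R. and Lin, F.-H. (1987). Mappings minimizing the $L^p$ norm of the gradient. *Comm. Pure Appl. Math.* 40.

Hastie, T. and Stuetzle, W. (1989). Principal curves. *J. Amer. Statist. Assoc.* 84.

Hersch, J. (1970). Quatre propriétés isopérimétriques de membranes sphériques homogènes. *C. R. Acad. Sci. Paris* 270.

Jones, P. and Makarov, N. (1995). Density properties of harmonic measure. *Ann. of Math.* 142.

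Kégl, B., Krzyżak, A., Linder, T. and Zeger, K. (2000). Learning and design of principal curves. *IEEE Trans. Pattern Anal. Mach. Intell.* 22.

Kobayashi, F., Hayase, J. and Kim, Y.-H. (2024). Monge–Kantorovich fitting with Sobolev budgets. arXiv preprint.

Koskela, P., Malý, J. and Zürcher, T. (2015). Luzin's condition (N) and modulus of continuity. *Adv. Calc. Var.* 8.

Malý, J. and Martio, O. (1995). Lusin's condition (N) and mappings of the class $W^{1,n}$. *J. Reine Angew. Math.* 458.

Meng, K. and Eloyan, A. (2021). Principal manifold estimation via model complexity selection. *J. R. Stat. Soc. B* 83.

Meng, K. and Perez, C. (2026). Principal manifold estimation with Riemannian templates. arXiv:2604.04272.

Morrey, C. B. (1948). The problem of Plateau on a Riemannian manifold. *Ann. of Math.* 49.

Mumford, D. (1971). A remark on Mahler's compactness theorem. *Proc. Amer. Math. Soc.* 28.

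Nadler, B., Srebro, N. and Zhou, X. (2009). Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data. *Adv. Neural Inf. Process. Syst.* 22.

Sacks, J. and Uhlenbeck, K. (1981). The existence of minimal immersions of 2-spheres. *Ann. of Math.* 113.

Smola, A., Mika, S., Schölkopf, B. and Williamson, R. (2001). Regularized principal manifolds. *J. Mach. Learn. Res.* 1.
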